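# A sequential sampling problem with composite hypotheses solved exactly

Claude

*Autonomous unpublished manuscript*

**Abstract**

We have to decide, at a fixed cost per trial, whether a probability of success lies above or below one half. Its distance from one half is unknown, and the loss for a wrong decision depends on this distance. For a class of losses containing all powers up to the third, we give the exact minimax rule for every cost, and a finite algorithm to find it. For small costs, rules of this form remain minimax up to a critical power 3.69…, and not beyond. Below this power and for small costs, a sequential probability ratio test is exactly minimax in every one-parameter exponential family with a compact parameter interval.

## 1. Introduction

Independent trials with probability of success $t$ are available at cost $c>0$ each, and we must choose between $t<\frac12$ and $t>\frac12$. Van Hee and Hordijk [5] found the minimax rule when $t$ is one of two known numbers $\theta$ and $1-\theta$. Here $m=|2t-1|$ is only known to lie in an interval, possibly all of $[0,1]$. A wrong decision costs $w(m)$, where $\log w$ is concave in $\log m$. We prove the following.

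- If $w(m)/m^3$ is nonincreasing, then for every $c$ there is a minimax rule with two constant barriers, randomized only on the barriers (theorem 1). The problem of [5] is the case of a one-point interval. The same rule solves the minimax problem for two treatments with arbitrary outcome distributions on $[0,1]$.
- For steeper losses, one inequality decides whether such a rule is minimax, when $t=\frac12$ is a possible value (theorems 1 and 2). For $w(m)=m^a$ and small $c$ it holds if $a<a_0=3.69\ldots$ and fails if $a>a_0$ (theorem 3).
- For $a<a_0$ and small $c$, neither symmetry nor Bernoulli trials are needed: a sequential probability ratio test is exactly minimax in any exponential family (theorem 4).

The closest earlier result is that of DeGroot [4], who solved the minimax problem for the drift of a Wiener process with power loss and $0<a\le2$. Breakwell [3] and Maurice [7] treated discrete sampling by approximations. Adusumilli [1] solved the two-treatment problem with linear loss in continuous time, and proved asymptotic minimaxity in discrete time as $c\to0$. Exact results for two treatments and a fixed sample size are due to Schlag [8] and Stoye [10]. As far as we know, exact minimaxity for these sequential problems in discrete time is new, as is the critical power.

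Like DeGroot, we look for a least favourable prior on two points. The new tool is identity (13), which shows that the largest loss a barrier rule can tolerate is a power series with nonnegative coefficients. We do not determine the minimax rule when no barrier rule is minimax, and theorem 4 gives no explicit bound on $c$.

## 2. The decision problem

Let $I=[m_0,m_1]\subset[0,1]$ with $m_0<1$ and $m_1>0$; we allow $m_0=m_1$. The parameter set consists of all $t$ with $m=|2t-1|\in I$. A rule may use randomization. If $\tau$ is its number of trials, its *risk* is

$$w(m)\,P_t(\text{wrong decision})+c\,E_t\tau. \tag{1}$$

With the reward $r$ and loss $\ell$ of [5] we have $w=r+\ell$, and the two risks differ by the constant $r$. A rule is *minimax* if it minimizes the supremum of (1).

The *elasticity* of a positive function $f$ is $\eta_f(m)=mf'(m)/f(m)$. We assume that $w$ is continuous on $[0,1]$, positive and continuously differentiable on $(0,1]$, that $w(0)=0$ if $m_0=0$, and that

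$$\eta_w\ \text{ is nonincreasing.} \tag{2}$$

Examples are $m^a$, $m/(1+m)$, $1-e^{-m}$, and their products and positive multiples.

Let $z_n$ be the number of successes minus the number of failures in $n$ trials. For an integer $k\ge0$ and $0\le\rho<1$ we define the *barrier rule* $(k,\rho)$:

*Continue while $|z_n|<k$. Each time $|z_n|=k$, continue with probability $\rho$ and stop otherwise. Stop if $|z_n|=k+1$. Decide by the sign of $z_\tau$, using a fair coin if $z_\tau=0$.*

Its error probability $e$, expected sample size $n$ and risk $R_{k,\rho}=we+cn$ depend only on $m$. For $\rho=0$ we write $e_k,n_k,R_k$. Note that $n_k\ge k$.

## 3. The stopping problem for two simple hypotheses

For $0<m<1$ put $p=(1+m)/2$, $q=(1-m)/2$ and $\lambda=p/q$. The gambler's ruin formulas are

$$e_k=\frac1{1+\lambda^k},\qquad n_k=\frac km\,\frac{\lambda^k-1}{\lambda^k+1}. \tag{3}$$

These are rational functions of $m$ without poles in $[0,1]$.

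Let $\pi_m$ be the prior with mass $\frac12$ at each of $p$ and $q$. We recover the Bayes solution of [5] by an argument used for the Wiener process by Lerche [6]. Let $\sigma$ be the sign of $2t-1$, and suppose $E\tau<\infty$. Deciding by the sign of $z_\tau$ is best, and has posterior error probability $e_{|z_\tau|}$. Wald's identity gives

$$mE\tau=E\sigma z_\tau=E\,|z_\tau|(1-2e_{|z_\tau|})=mE\,n_{|z_\tau|}.$$

So the average risk is $E\,R_{|z_\tau|}(m)$, and the Bayes risk of $\pi_m$ is

$$v(m)=\min_kR_k(m). \tag{4}$$

This also holds for $m=1$, where $v(1)=\min\{w(1)/2,c\}$. We call $k$ *optimal at* $m$ if it attains the minimum.

Under $\pi_m$ the chain $|z_n|$ moves up from $k\ge1$ with probability $p_k=qe_k/e_{k+1}$, and $p_0=1$. Therefore

$$R_{k,\rho}=(1-\omega)R_k+\omega R_{k+1},\qquad \omega=\frac{\rho p_k}{1-\rho+\rho p_k}, \tag{5}$$

and likewise for $e$ and $n$. At $t=\frac12$ the expected sample size is

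$$N(k,\rho)=\frac{2(1-\rho)k^2+\rho(k+1)^2}{2-\rho}\quad(k\ge1),\qquad N(0,\rho)=\rho. \tag{6}$$

Given a number $V$, define $M=(V-cn)/e$ and $M_j=(V-cn_j)/e_j$. Thus $M(m)$ is the largest loss at $m$ for which the risk does not exceed $V$:

$$R_{k,\rho}-V=e\,(w-M),\qquad R_j-V=e_j(w-M_j). \tag{7}$$

From (3),

$$M_{j+1}-M_j=\lambda^j(\lambda-1)(V-cb_j),\qquad b_j(m):=\frac1m\Big(j+\sum_{i=0}^j\lambda^{-i}\Big). \tag{8}$$

The numbers $b_j(m)$ increase strictly in $j$ and decrease in $m$. Put $b_{-1}=0$. Taking $V=R_k(m)$, we see that $k$ is optimal at $m$ exactly when it maximizes $M_j(m)$, that is, when

$$cb_{k-1}(m)\le R_k(m)\le cb_k(m). \tag{9}$$

At most two integers are optimal, and these are consecutive. Both $k$ and $k+1$ are optimal exactly when $R_k(m)=cb_k(m)$. For $k=0$ these criteria also hold at $m=1$.

In section 5.4 we use two classical results. They concern two simple hypotheses with positive prior probabilities, positive losses and a constant sampling cost.

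**A** ([2], [11]). *For independent identically distributed observations a Bayes rule exists. There are numbers $A\le B$ such that, almost surely, every Bayes rule continues while the log likelihood ratio is in $(A,B)$ and stops when it is outside $[A,B]$. It accepts the lower hypothesis only at values $\le A$, and the upper one only at values $\ge B$.* We call such a rule a sequential probability ratio test.

**B** ([9], chapter 4). *For the drift of a Wiener process, it is Bayes either to stop at once or to stop when the log likelihood ratio leaves a certain bounded open interval containing 0.*

## 4. The algorithm for computing the minimax rule

Let $m^*\in I$ be positive, with $m^*<1$ if $k\ge1$. We call the triple $(m^*,k,\rho)$ *stationary* if $k$ is optimal at $m^*$, so is $k+1$ when $\rho>0$, and

$$R_{k,\rho}'(m^*)(m-m^*)\le0\qquad\text{for all }m\in I. \tag{10}$$

This is a condition at one point only. We shall prove that *if $\eta_w\le3$, every stationary triple gives a minimax rule.* For steeper losses the same is true provided that

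$$cN(k,\rho)\le v(m^*). \tag{11}$$

To find a stationary triple, carry out the following for $k=0,1,2,\ldots$ until step 1 or step 2 succeeds. The point $m=0$ is left out, and so is $m=1$ when $k\ge1$.

1) Among the zeros of $R_k'$ in $I$ and the end points of $I$, look for a point $m^*$ satisfying (9), and (10) with $\rho=0$. If there is one, take $\rho=0$.

2) Otherwise, among the solutions of $R_k=cb_k$ in $I$, look for a point $m^*$ with $R_k'R_{k+1}'<0$. If there is one, take
$$\rho=\frac{R_k'(m^*)}{R_k'(m^*)-p_k(m^*)R_{k+1}'(m^*)}.$$

3) On success, return the rule $(k,\rho)$, the prior $\pi_{m^*}$ and the value $R_k(m^*)$.

If $w$ is a rational function, only polynomial equations and inequalities in one variable occur. Section 5.2 bounds the number of steps.

*Some numerical results.* Here $I=[0,1]$, $w(m)=Km$ and $c=1$. Decimals are rounded.

| $K$ | $k$ | $\rho$ | $m^*$ | minimax risk |
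|---|---|---|---|---|
| $0<K\le2$ | 0 | 0 | 1 | $K/2$ |
| $2<K<8$ | 0 | $\sqrt{K/8}$ | $\sqrt{2/K}$ | $\sqrt{K/2}$ |
| $8\le K\le88/3$ | 1 | 0 | $1/2$ | $1+K/8$ |
| 50 | 1 | 0.68 | 0.364 | 6.78 |
| 100 | 2 | 0 | 0.279 | 10.44 |
| 1000 | 4 | 0.14 | 0.144 | 48.9 |
| 10000 | 9 | 0 | 0.066 | 226.7 |

## 5. Appendix

Section 5.1 proves the minimax property and section 5.2 justifies the algorithm. Section 5.3 shows where barrier rules cease to be minimax. Section 5.4 treats exponential families.

### 5.1. The minimax rule

For $k\ge1$, (5) and the relation $p_ke_{k+1}=qe_k$ give

$$M=\frac{(1-\rho)M_k+\rho qM_{k+1}}{1-\rho p}. \tag{12}$$

This is a weighted mean in which the weight of $M_{k+1}$ increases with $\rho$.

**Lemma 1.** *Put $H_k=\sum_{i=1}^{k-1}(\lambda^i-1)(\lambda^{k-i}-1)$. For $k\ge1$ and every $V$,*

$$2(1-\rho p)M=(2-\rho)\big(V-cN(k,\rho)\big)(1+\lambda^k)+c(2k-\rho k+\rho)H_k+\rho Vm(\lambda^k-1). \tag{13}$$

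*For $k=0$ we have $M=2(V-c\rho)/(1-\rho m)$. If $V\ge cN(k,\rho)$ and $M\not\equiv0$, then $M>0$ and $\eta_M$ is nondecreasing on $(0,1)$, and on $(0,1]$ if $k=0$. The increase is strict unless $(k,\rho)=(0,0)$.*

**Proof.** Write $G=1+\lambda^k$ and $D=(\lambda^k-1)/m$. Since $m=(\lambda-1)/(\lambda+1)$, we have $D=1+2\lambda+\dots+2\lambda^{k-1}+\lambda^k$. Hence

$$kG-D=H_k. \tag{14}$$

Also $2q(1+\lambda^{k+1})=G+m^2D$ and $2q(\lambda^{k+1}-1)/m=G+D$. Therefore

$$M_k=(V-ck^2)G+ckH_k,$$
$$2qM_{k+1}=\big(V-c(k+1)^2\big)G+c(k+1)H_k+Vm^2D.$$

Substitution in (12) gives (13). For $k=0$, use $e=(1-\rho m)/2$ and $n=\rho$.

Now $\lambda=1+2m+2m^2+\cdots$. So $\lambda^i-1$ is a power series in $m$ with nonnegative coefficients, and so is $1/(1-\rho p)$. If $V\ge cN$, it follows that $M=\sum a_im^i$ with all $a_i\ge0$. The derivative of $\eta_M$ with respect to $\log m$ is the variance of $i$ under the weights $a_im^i/M$. Unless $(k,\rho)=(0,0)$, the formulas for $M$ show that infinitely many $a_i$ are positive, so this variance is positive. □

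The next two lemmas deal with the case $V<cN$. For $j\ge1$ put $s=mV/(cj)$ and $\beta=\lambda^{-j}$. From (3) and $m\lambda'=2m\lambda/(1-m^2)$ we find

$$M_j=\frac{cj}{m\beta}\big[(s-1)(1+\beta)+2\beta\big],\qquad
\eta_{M_j}=\frac{(s-1)\dfrac{2jm}{1-m^2}+1-\beta}{(s-1)(1+\beta)+2\beta}. \tag{15}$$

**Lemma 2.** *Let $j\ge1$, $0<m<1$ and $cb_{j-1}(m)\le V\le cj^2$. Then $M_j(m)>0$, $\eta_{M_j}(m)>3$ and $(j-1)m+2m^2>1$.*

**Proof.** Since $b_0>1$, we have $j\ge2$. With $y=jm$, the inequality $b_{j-1}(m)\le j^2$ reads

$$y(y-1)\ge\tfrac12(1-\beta)(1+m)-m. \tag{16}$$

We claim that $\beta<\frac19$. If not, increase $m$ until $\beta=\frac19$. This preserves (16), because $b_{j-1}$ decreases. As $\log\lambda\ge2m$, we then have $y\le\log3<1.1$ and $m<0.55$. So (16) gives
$$\tfrac49\le y(y-1)+\tfrac59m<0.42,$$
which is false.

It now follows from (16) that $y(y-1)>(4-5m)/9$. If $m\le\frac12$, this gives $y(y-1)>\frac16$, so $y>\frac98\ge1+m-2m^2$. That is the last assertion. For $m>\frac12$ the last assertion is immediate.

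Finally, the hypothesis implies $1\le s\le jm$, so $M_j>0$. In the fraction for $\eta_{M_j}$, the numerator minus three times the denominator is at least

$$(s-1)(2s-3-3\beta)+1-7\beta\ \ge\ 1-7\beta-\tfrac18(1+3\beta)^2.$$

The right-hand side decreases in $\beta$ and vanishes at $\beta=\frac19$. □

**Lemma 3.** *Let $(m^*,k,\rho)$ be stationary, with $V=v(m^*)<cN(k,\rho)$. Then $k\ge1$, and $f=M$ satisfies*

$$f(m^*)=w(m^*),\qquad \eta_f(m^*)>3,\qquad f(m)\ge w(m^*)(m/m^*)^3\ \ \text{for } m^*\le m<1. \tag{17}$$

**Proof.** For $k=0$ the risk is at least $c\rho=cN$. So $k\ge1$, and hence $m^*<1$.

Property (17) is preserved under weighted means whose weights are differentiable in $m$. Moreover, $M_j$ has property (17) whenever $j$ is optimal at $m^*$ and $V\le cj^2$. Indeed, by (9) and the monotonicity of $b_{j-1}$, lemma 2 then applies at every $m\in[m^*,1)$.

This settles the case $\rho=0$. If $\rho>0$, then $V<c(k+1)^2$, so $M_{k+1}$ has property (17). If also $V\le ck^2$, then $M_k$ has it too, and (12) finishes the proof.

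There remains the case $ck^2<V<cN(k,\rho)$. Choose $\tilde\rho\in(0,\rho)$ with $cN(k,\tilde\rho)=V$, and let $\tilde M$ belong to $(k,\tilde\rho)$. By (13), $(1-\tilde\rho p)\tilde M$ is a positive combination of $m(\lambda^k-1)$ and the terms of $H_k$.

By (14), $im(\lambda^i+1)\ge\lambda^i-1$. So the elasticity of $\lambda^i-1$ satisfies

$$\frac{2im\lambda^i}{(1-m^2)(\lambda^i-1)}\ge\frac{1+im}{1-m^2}.$$

Each term of the combination therefore has elasticity at least $1+(1+km)/(1-m^2)$. For $m\ge m^*$ this exceeds 3, since lemma 2 with $j=k+1$ gives $km+2m^2>1$. The factor $1/(1-\tilde\rho p)$ is increasing, and $\tilde M(m^*)=w(m^*)$ by (12). So $\tilde M$ has property (17). By (12), $M$ is a weighted mean of $\tilde M$ and $M_{k+1}$. □

**Theorem 1.** *Let $(m^*,k,\rho)$ be stationary. Suppose that (11) holds, or that $\eta_w\le3$ on $I\setminus\{0\}$. Then the barrier rule $(k,\rho)$ is minimax among all sequential rules, $\pi_{m^*}$ is least favourable, and the minimax risk is*

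$$v(m^*)=\max_{m\in I}\ \min_{j\ge0}\ \big[w(m)e_j(m)+cn_j(m)\big].$$

**Proof.** Put $V=v(m^*)$. The maximal risk of any rule is at least $\max_Iv\ge V$. So it suffices to show that $R_{k,\rho}\le V$ on $I$. By (7) and continuity, this follows if $w\le M$ on $I\cap(0,1)$.

We have $w(m^*)=M(m^*)$, and (10) becomes

$$\big(\eta_w(m^*)-\eta_M(m^*)\big)(m-m^*)\le0\qquad(m\in I). \tag{18}$$

Suppose (11) holds. By (2) and lemma 1, $\log w-\log M$ is concave in $\log m$. By (18) its maximum over $I$ is at $m^*$, where it is zero.

Suppose (11) fails and $\eta_w\le3$. Then lemma 3 and (18) force $m^*=m_0$. Hence $w(m)\le w(m^*)(m/m^*)^3\le M(m)$ on $I\cap(0,1)$. □

Now consider two treatments with arbitrary unknown outcome distributions on $[0,1]$. Their means differ by $\Delta$, where $|\Delta|\in I$. Each observation costs $c$ and may be assigned to either treatment in the light of earlier results. Choosing the worse treatment at the end costs $w(|\Delta|)$. Minimax regret is the case $w(m)=Km$.

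**Corollary.** *Under the conditions of theorem 1, the following design is minimax, and its maximal risk is $v(m^*)$. Assign each observation by a fair coin. Record an outcome $y$ as a success with probability $y$ under the first treatment, and with probability $1-y$ under the second. Apply the rule $(k,\rho)$.*

**Proof.** This recoding is the one used for fixed samples in [8] and [10]. It produces independent trials with $t=(1+\Delta)/2$, so the risk is at most $v(m^*)$.

Conversely, consider Bernoulli treatments with means $t$ and $1-t$. Whichever treatment is assigned, the recoded outcome is a success with probability $t$, independently of the past, and the original outcome can be recovered from it. On these pairs every design is therefore a randomized rule for the problem of section 2. □

### 5.2. Justification of the algorithm

**Lemma 4.** *The algorithm returns a stationary triple with $k\le\max_Iw/(2c)$. Every maximum point of $v$ on $I$ belongs to a stationary triple.*

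**Proof.** At a point where $R_k=R_{k+1}$, (5) gives $R_{k,\rho}'=(1-\omega)R_k'+\omega R_{k+1}'$. The value of $\rho$ in step 2 makes this zero. So every output is stationary, and it satisfies $ck\le v(m^*)\le w(m^*)/2$.

Since $R_j\ge cj$, the function $v$ is a minimum of finitely many $R_j$. Let $m^*$ maximize it on $I$; then $m^*>0$. Near $m^*$ only the integers optimal at $m^*$ matter. If $m^*<m_1$, one of them has $R_j'(m^*)\le0$. If $m^*>m_0$, one of them has $R_j'(m^*)\ge0$.

So either some optimal $j$ satisfies (10) with $\rho=0$, or $m^*$ is an interior point and two optimal integers have derivatives of opposite signs. If $m^*=1$, the integer found is 0, because $R_1'(1)=-w(1)/2<0$. In each case $m^*$ belongs to a triple that step 1 or step 2 accepts, so the algorithm ends. □

**Remark.** If $m_0=0$ and $\eta_w\le3$, the proof of theorem 1 shows that (11) holds. The bound then improves to $k^2\le\max_Iw/(2c)$.

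### 5.3. The critical power

We first prove a converse of theorem 1. It rests on the fact that truncation saves trials at $t=\frac12$, which is familiar from the problem studied by Weiss [12].

**Theorem 2.** *Let $m_0=0$. A barrier rule is minimax if and only if it belongs to a stationary triple satisfying (11).*

**Proof.** Sufficiency is theorem 1. Let $(k,\rho)$ be minimax, let $V$ be its maximal risk, and let $C\subset I$ be the set where $R_{k,\rho}=V$. Then $V\ge R_{k,\rho}(0)=cN$. If $v(m^*)=V$ for some positive $m^*\in C$, then $(m^*,k,\rho)$ is the required triple. Here $m^*<1$ when $k\ge1$, because $R_{k,\rho}(1)=c(k+\rho)<V$. Indeed $k+\rho<N$ except for the rule $(1,0)$, and for that rule $V>c$.

Suppose then that $v<V$ on $C\setminus\{0\}$. We construct a rule whose risk is continuous in $m$ and less than $V$ on $C$. Using it with a small probability, and $(k,\rho)$ otherwise, lowers the maximal risk by compactness. This will be a contradiction.

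There is a $j$ with $R_j<V$ on $C\setminus\{0\}$. For the rule $(0,0)$, (9) shows that $j=1$ will do. For any other rule, $\log M-\log w$ is nonnegative and, by lemma 1, strictly convex in $\log m$. So $C\setminus\{0\}$ contains at most one point $\bar m$, and we take $j$ optimal there. If $0\notin C$ we are done.

Let $0\in C$. Then $k\ge1$ and $(k,\rho)\ne(1,0)$, since for the excluded rules $n$ is constant. So $\gamma_T=P_{1/2}(\tau>T)$ is positive for all $T$. Truncating the rule at $T$ lowers the risk at 0 by at least $c\gamma_T$. This suffices if $C=\{0\}$.

At $\bar m$, a change of measure shows that truncation raises the risk by at most

$$w(\bar m)\,\lambda(\bar m)^{k/2}(1-\bar m^2)^{T/2}\gamma_T=o(\gamma_T).$$

Use the rule $(j,0)$ with probability $\gamma_T/(j^2+2)$, and the truncated rule otherwise. For large $T$ the risk is then less than $V$ both at 0 and at $\bar m$. □

For $x>0$ define

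$$F(x)=\Big(\frac{1+e^{-2x}}{4x}+\frac1{e^{2x}-1}\Big)^{-1},\qquad Q(x)=\frac1x\Big(1+\frac{1-e^{-2x}}{2x}\Big).$$

The function $F$ increases strictly from 0 to $\infty$, and $Q$ decreases strictly from $\infty$ to 0. Let $x_0=1.346\ldots$ solve $Q(x_0)=1$, and put

$$a_0=F(x_0)=3.69\ldots$$

**Theorem 3.** *Let $I=[0,1]$ and $w(m)=m^a$ with $a>0$. For all sufficiently small $c$, some barrier rule is minimax if $a<a_0$, and none is if $a>a_0$.*

**Proof.** By theorem 1, a stationary triple satisfying (11) has $v(m^*)=\max v$. In view of theorem 2 and lemma 4, it is enough to consider stationary triples with $V=v(m^*)=\max v$, and to prove that

$$V/(cN)\to Q\big(F^{-1}(a)\big)\qquad(c\to0). \tag{19}$$

We have $V/c\ge v(\frac12)/c\to\infty$. As $v(1)\le c$, eventually $m^*<1$, and so $\eta_M(m^*)=a$ by (18). Thus $a$ is a weighted mean of the numbers $\eta_{M_j}(m^*)$ over the optimal $j\in\{k,k+1\}$.

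By (9), $V/c\le(2k+1)/m^*$, so $(k+1)/m^*\to\infty$. For optimal $j\ge1$, (9) also gives

$$\frac1j\sum_{i=1}^{j-1}\lambda^{-i}\le s-1\le\frac1j\sum_{i=0}^{j}\lambda^{-i}\le\min\Big\{2,\frac1{jm^*}\Big\}.$$

Take a subsequence along which $(k+1)m^*\to x\in[0,\infty]$. If $x=0$, the elasticities tend to 0, by (15) and $\eta_{M_0}=0$. If $x=\infty$, then $s\to1$ and $\beta\to0$, so they tend to infinity. Both cases are impossible.

Hence $0<x<\infty$, $m^*\to0$ and $k\to\infty$. It follows that $\beta\to e^{-2x}$ and $s\to xQ(x)$. Now (15) gives $a=F(x)$, and $V/(cN)=sj/(m^*N)\to Q(x)$. This proves (19). □

### 5.4. Exponential families

Let the observations have density $\exp(\theta x-\psi(\theta))$ with respect to a nondegenerate law $P_0$. The parameter ranges over a compact interval $\Theta$ in the interior of the natural parameter space, and 0 is an interior point of $\Theta$. We decide between $\theta<0$ and $\theta>0$. A wrong decision costs $|\theta|^ah(\theta)$, where $0<a<a_0$ and $h$ is positive and twice continuously differentiable.

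This covers a normal mean and a Poisson mean. It also covers Bernoulli trials with any dividing point $t_0$ and loss $|t-t_0|^a$. After a change of origin and units, $P_0$ has mean 0 and variance 1, and $h(0)=1$.

We start with a Wiener process with drift $\mu$, loss $|\mu|^a$ and unit cost of time. Put

$$x=F^{-1}(a),\qquad \mu^*=(2x+\sinh2x)^{1/(a+2)},\qquad d=x/\mu^*.$$

The rule with barriers $\pm d$ has risk

$$r(\mu)=\frac{|\mu|^a}{1+e^{2d|\mu|}}+\frac{d\tanh d\mu}{\mu}.$$

Substitution gives $U:=r(\mu^*)=d^2Q(x)$. Since $a<a_0$, we have $U>d^2=r(0)$.

**Lemma 5.** *We have $r<U$ except at $\pm\mu^*$, $r''(\pm\mu^*)<0$, and $U<\frac12(\mu^*)^a$. For equal prior weights on $\pm\mu^*$, the only Bayes barriers are $\pm d$. For unequal weights close to $\frac12$, these barriers are not Bayes.*

**Proof.** For $\mu>0$ we have $(1+e^{2d\mu})(r-U)=\mu^a-M_\infty(\mu)$, where

$$M_\infty(\mu)=U(1+e^{2d\mu})-\frac{d(e^{2d\mu}-1)}\mu=2(U-d^2)+\sum_{i\ge1}\frac{(2d\mu)^i}{i!}\Big(U-\frac{2d^2}{i+1}\Big).$$

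All coefficients are positive, so $\log M_\infty$ has a positive second derivative in $\log\mu$. The computation that gave (15) shows that the elasticity of $M_\infty$ at $\mu^*$ is $F(x)=a$. This proves the first two assertions.

Give $\mu^*$ prior weight $\pi$, and let $Y$ be the observed process plus $(2\mu^*)^{-1}\log(\pi/(1-\pi))$. As in section 3, the average risk is $Ef(|Y_\tau|)$ up to a constant, where

$$f(y)=\frac{(\mu^*)^a}{1+e^{2\mu^*y}}+\frac{y\tanh\mu^*y}{\mu^*}.$$

The derivative $f'(y)$ has the sign of $2\mu^*y+\sinh2\mu^*y-(\mu^*)^{a+2}$. So $d$ is the only minimum point, and $U=f(d)<f(0)$. If $|Y_0|<d$, a Bayes rule must have $|Y_\tau|=d$ almost surely. The remaining assertions follow. □

We return to discrete time. Put $\varepsilon=c^{1/(a+2)}$ and $\theta=\varepsilon\mu$. The risk of a rule $\delta$, divided by $\varepsilon^a$, is

$$r_\delta(\mu)=|\mu|^ah(\varepsilon\mu)P_{\varepsilon\mu}(\text{wrong decision})+\varepsilon^2E_{\varepsilon\mu}\tau.$$

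For a two-point prior $\xi=(\pi,\mu_-,\mu_+)$, let $r(\xi,\delta)=\pi r_\delta(\mu_+)+(1-\pi)r_\delta(\mu_-)$. Let $v_\varepsilon(\xi)$ be its minimum over $\delta$, and let $v_0(\xi)$ be the Bayes risk for the Wiener process.

Choose a closed ball $\Xi$ around $\xi^*=(\frac12,-\mu^*,\mu^*)$ so small that on it $\mu_-<0<\mu_+$, the last assertion of lemma 5 applies, and

$$\min\{\pi\mu_+^a,(1-\pi)|\mu_-|^a\}>U. \tag{20}$$

By lemma 5, $v_0\le U$ on $\Xi$, with equality only at $\xi^*$.

Let $S_n$ be the sum of the first $n$ observations. The log likelihood ratio for $\xi$ is $(\mu_+-\mu_-)Y_n$, where

$$Y_n=\varepsilon(S_n-ng),\qquad g=\frac{\psi(\varepsilon\mu_+)-\psi(\varepsilon\mu_-)}{\varepsilon(\mu_+-\mu_-)}=\frac\varepsilon2(\mu_++\mu_-)+O(\varepsilon^2).$$

From now on barriers refer to $Y_n$.

**Lemma 6.** *Consider sequential probability ratio tests with $\xi\in\Xi$ and barriers in a fixed interval $[-L,L]$. Uniformly in these tests, in $\theta\in\Theta$ and in small $\varepsilon$,*

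$$P_\theta(\varepsilon^2\tau>u)\le C_1e^{-C_2u}\qquad(u\ge0), \tag{21}$$

*with positive constants $C_1,C_2$. As functions of $\mu$, the decision probabilities and $\varepsilon^2E_{\varepsilon\mu}\tau$ are analytic and uniformly bounded on a fixed complex neighbourhood of any given bounded real interval.*

**Proof.** Consider the increment of $Y$ over $\lceil\varepsilon^{-2}\rceil$ trials. Its variance is bounded away from zero. By the Berry–Esseen theorem, its absolute value exceeds $2L$ with probability bounded away from zero, whatever its mean. Independence of successive blocks gives (21).

Write the decision probabilities and $E\tau$ as sums over $\{\tau=n\}$ of $P_0$-expectations of $\exp(\varepsilon\mu S_n-n\psi(\varepsilon\mu))$. For complex $\mu$, the modulus of this factor is at most its value at $\operatorname{Re}\mu$ times $\exp(C_3n\varepsilon^2(\operatorname{Im}\mu)^2)$. By (21), the sums converge uniformly and are bounded when $|\operatorname{Im}\mu|$ is small. □

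Suppose that $\varepsilon\to0$, that the priors converge, and that the barriers converge to finite limits $A<0<B$. Donsker's theorem and (21) show that $r_\delta$ converges pointwise to the risk of the corresponding Wiener test. Behaviour on the barriers is immaterial, since a Wiener process crosses a level as soon as it reaches it. By lemma 6 and Vitali's theorem, *the convergence is uniform on bounded sets, and the first two derivatives converge uniformly on compact sets not containing 0.*

**Lemma 7.** *For small $\varepsilon$, the Bayes rules for $\xi\in\Xi$ have uniformly bounded barriers, and $v_\varepsilon$ attains its maximum on $\Xi$ at a point $\xi_\varepsilon$. As $\varepsilon\to0$ we have $\xi_\varepsilon\to\xi^*$, and the Bayes barriers for $\xi_\varepsilon$ tend to $\pm d$.*

**Proof.** Take any sequence $\varepsilon\to0$ with priors tending to some $\xi\in\Xi$, and with Bayes barriers tending to $A,B\in[-\infty,\infty]$. By result B and (20), the Wiener problem for $\xi$ has a Bayes test with finite barriers on both sides of 0. Using these barriers in discrete time shows that the Bayes risks have upper limit at most $v_0(\xi)\le U$.

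If $A\ge0$ or $B\le0$, then $\varepsilon^2\tau$ and $Y_\tau$ tend to zero in probability. The sum of the two error probabilities then tends to 1, which is impossible by (20). If $A<0<B$ and one of them is infinite, the limiting process fails to stop with positive probability under one hypothesis. Then $\varepsilon^2E\tau\to\infty$, which is also impossible.

So $A<0<B$ are finite. The Bayes risks converge to the average risk of the limiting test, which is at least $v_0(\xi)$. Hence their limit is $v_0(\xi)$, and the limiting test is Bayes.

Since the sequence was arbitrary, the barriers are uniformly bounded. By lemma 6, $v_\varepsilon$ is then a minimum of uniformly Lipschitz functions on $\Xi$, so it is continuous. Every limit point of $\xi_\varepsilon$ maximizes $v_0$ and therefore equals $\xi^*$. Lemma 5 identifies the limiting barriers. □

**Lemma 8.** *For small $\varepsilon$ there is a Bayes rule $\delta$ for $\xi_\varepsilon=(\pi,\mu_-,\mu_+)$ such that*

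$$r_\delta(\mu_-)=r_\delta(\mu_+),\qquad r_\delta'(\mu_-)=r_\delta'(\mu_+)=0. \tag{22}$$

**Proof.** We use the standard envelope argument for a maximum of minima. Fix $\varepsilon$ so small that $\xi_\varepsilon$ is interior to $\Xi$.

Let $\xi_j\to\xi_\varepsilon$ and let $\delta_j$ be Bayes for $\xi_j$. Describe a rule by the probabilities $\varphi_{n,i}(x_1,\dots,x_n)$ of stopping at $n$ with decision $i$. Along a subsequence, all these functions converge weak* in $L^\infty(P_0^n)$. The limits are nonnegative and their partial sums are at most 1, so they define a rule $\delta$.

By (21), $\delta$ stops almost surely and the risks converge pointwise. By lemma 6, $r(\cdot,\delta_j)\to r(\cdot,\delta)$ uniformly on $\Xi$, together with the gradients. Since $v_\varepsilon$ is continuous, $\delta$ is Bayes for $\xi_\varepsilon$.

Let $\Gamma$ be the set of gradients $\nabla_\xi r(\xi_\varepsilon,\delta)$ of the Bayes rules for $\xi_\varepsilon$. It is convex, because such rules can be mixed, and it is compact by the above. If $0\notin\Gamma$, some vector $u$ has positive inner product with every element of $\Gamma$. Take $\xi_j=\xi_\varepsilon+u/j$. Then

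$$0\ge j\big(v_\varepsilon(\xi_j)-v_\varepsilon(\xi_\varepsilon)\big)\ge j\big(r(\xi_j,\delta_j)-r(\xi_\varepsilon,\delta_j)\big).$$

Along a subsequence the right-hand side has a positive limit, a contradiction. So $0\in\Gamma$, which is (22). □

**Theorem 4.** *For the exponential family and loss of this section there is a $c_0>0$ with the following property. For every $0<c<c_0$, a sequential probability ratio test is exactly minimax over $\Theta$, and a prior on two points is least favourable. If $P_0$ has no atoms, the test needs no randomization.*

**Proof.** Let $\delta$ be the rule of lemma 8. By result A it is a sequential probability ratio test. We show that $r_\delta$ is maximal at $\mu_\pm$.

First let $|\mu|\ge\mu_1$, with $\mu_1$ large. On $\Theta$ we have $\psi(\theta)\ge\gamma\theta^2$ and $|\psi'(\theta)|\ge2\gamma|\theta|$ for some $\gamma>0$. For $\mu\ge\mu_1$, a wrong decision implies $Y_\tau\le-d/2$, by lemma 7. Since $g=O(\varepsilon)$, it then implies

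$$\theta S_\tau-\tau\psi(\theta)=\mu Y_\tau+\tau\big(\theta g-\psi(\theta)\big)\le-\mu d/2.$$

Negative $\mu$ is treated in the same way. So the error probability is at most $e^{-|\mu|d/2}$.

Further, $|E_\theta Y_n|\ge\gamma|\mu|n\varepsilon^2$ and $\operatorname{Var}_\theta Y_n=O(n\varepsilon^2)$. For fixed $u>0$, Chebyshev's inequality makes $P_\theta(\tau>\lceil u\varepsilon^{-2}\rceil)$ uniformly small when $\mu_1$ is large. Together with (21), this makes $\varepsilon^2E_\theta\tau$ uniformly small. We may therefore fix $\mu_1>\mu^*$ such that $r_\delta<U/2$ for $|\mu|\ge\mu_1$ and all small $\varepsilon$.

Choose small intervals $J_\pm$ around $\pm\mu^*$ on whose closures $r''<0$. By lemma 7 and the convergence stated before it, the following hold for small $\varepsilon$.

- On $[-\mu_1,\mu_1]\setminus(J_-\cup J_+)$, the risk $r_\delta$ stays below a fixed number smaller than $U$.
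- On $J_\pm$ it is strictly concave, and $\mu_\pm\in J_\pm$.

By (22), the maximum of $r_\delta$ on each of $J_\pm$ is $r_\delta(\mu_\pm)=v_\varepsilon(\xi_\varepsilon)$, and this number tends to $U$. So for small $\varepsilon$ the maximal risk of $\delta$ equals the Bayes risk of $\xi_\varepsilon$. Hence $\delta$ is minimax and $\xi_\varepsilon$ is least favourable. If $P_0$ has no atoms, $Y_n$ falls on a barrier with probability zero. □
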